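# WHEN ARE TWO MIXTURES OF DIRICHLET PROCESSES EQUAL? A SHARP CONVERSE TO ANTONIAK'S URN IDENTITY

Claude

*Autonomous unpublished manuscript*

Antoniak observed that a Dirichlet process is unchanged when its parameter $\alpha$ is replaced by $\alpha+\delta_\theta$, with $\theta$ drawn from $\alpha/\alpha(\Theta)$. This paper determines when that identity explains every coincidence between mixtures of Dirichlet processes, in the sense that its repeated use brings the two mixing distributions together in total variation. The space is standard Borel, and parameters concentrated at one point are excluded.

Suppose the moments of $\alpha(\Theta)$ are bounded, up to geometric factors, by those of a random variable $T$. The identity explains all coincidences in this class if and only if $\sum_n(n\|T\|_n)^{-1/2}=\infty$. Thus a tail $\exp(-t/\log^2t)$ for the total mass suffices, while counterexamples exist with tail $\exp(-t/\log^{2+\varepsilon}t)$.

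When one mixture is a simple Dirichlet process, finiteness of all moments suffices, and no finite number of moments does. When the parameters have finitely many atoms, one further identity explains all coincidences, with no moment condition.

*Key words and phrases.* Dirichlet process, mixing distribution, identifiability, Pólya urn, conjugacy, quasi-analytic class.

## 1. Introduction

A mixture of Dirichlet processes is obtained by choosing a finite measure $\alpha$ from a distribution $H$, and then a probability $P$ from Ferguson's [9] process $\mathscr D(\alpha)$. Antoniak [2] introduced these priors because they are closed under noisy and censored sampling. His Corollary 1.1 shows that the law of $P$ does not determine $H$:

$$\int_\Theta\mathscr D(\alpha+\delta_\theta)\,\frac{\alpha(d\theta)}{\alpha(\Theta)}=\mathscr D(\alpha).\tag{1}$$

We call (1) the *urn identity*. Antoniak offered it as a means of simplifying some mixtures. We ask whether it detects every case in which two mixtures are equal. The question bears on his requirement that the parameters of a prior be interpretable. Observations from $P$ cannot distinguish two representations of the same prior, yet a Bayes estimate of the index may depend on which one is used.

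For nonatomic parameters there is no ambiguity, since Korwar and Hollander [13] recover $\alpha$ from an infinite sample. But every observation adds an atom, and in the hierarchical Dirichlet process [16] the parameter is purely atomic. If $\alpha(\Theta)$ is fixed, a Laplace transform argument like Teicher's [17] identifies $H$. Ahmad and Al-Hussaini [1] noted that finite beta mixtures are not identifiable. More recently, Nguyen and Gupta [15] studied when finite mixtures of Dirichlet distributions on a simplex are identifiable. We know of no description of the coincidences among general mixing distributions, even when $\Theta$ has two points.

The answer depends on the tail of the total mass. Let $T$ be a positive random variable with finite moments, and put $\|T\|_n=(ET^n)^{1/n}$. We show that (1) explains all coincidences among mixtures whose masses have moments at most $C^nET^n$ exactly when

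$$\sum_{n\ge1}\bigl(n\|T\|_n\bigr)^{-1/2}=\infty.\tag{2}$$

This covers bounded masses and the gamma priors of Escobar and West [7]. Whenever (2) fails, we construct two representations of one prior which disagree even about the law of $\alpha(\Theta)$ modulo one.

Condition (2) also limits the richness of the class. Mixtures of Dirichlet processes can approximate other priors weakly [4]. Under (2), however, a mixture with $0<P(A)<1$ almost surely is determined by its restriction to the event that $P(A)$ lies in any one open interval. This too fails whenever (2) does.

The analytic tool is the Denjoy–Carleman theorem. A related link between the tail of an expansion in Bernstein polynomials and the smoothness of its sum appears in the work of Nacu and Peres [14] and Holtz, Nazarov and Peres [10] on simulating one coin with another.

Section 2 characterizes the equivalence generated by (1). Section 3 treats beta mixtures, and Section 4 deduces the converse of (1). The counterexample is constructed in Section 5. Section 6 gives an application to experiments for which the Dirichlet process is conjugate, and Section 7 shows what remains without moment conditions.

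## 2. Urn equivalence

Let $(\Theta,\mathscr A)$ be a standard Borel space with at least two points, and let $\mathscr A_0$ be a countable field generating $\mathscr A$. Let $\mathscr M$ be the space of finite, countably additive measures which are not concentrated at one point. This exclusion is necessary because $\mathscr D(c\delta_x)$ does not depend on $c$.

A mixture depends on its index only through $\alpha$, so we take mixing distributions to be probabilities on $\mathscr M$. For a finite signed measure $\mu$ on $\mathscr M$, write $\mathscr D\mu=\int\mathscr D(\alpha)\,\mu(d\alpha)$. The variation of $\mu$ is $|\mu|$ and its total variation norm is $\|\mu\|$. The letter $C$ denotes constants which may change from line to line.

The *urn* is the Markov chain which moves from $\alpha$ to $\alpha+\delta_\theta$, where $\theta$ has law $\alpha/\alpha(\Theta)$. We use two standard properties [3], [9].

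(i) If $P\in\mathscr D(\alpha)$ and $\theta_1,\theta_2,\dots$ is a sample from $P$, then $\alpha+\sum_{i\le k}\delta_{\theta_i}$, $k\ge0$, is the urn started at $\alpha$. Its $k$th state is the posterior Dirichlet parameter given $\theta_1,\dots,\theta_k$.

(ii) If $Z$ is an independent gamma variable of shape $\alpha(\Theta)$, then $ZP$ is the gamma process with shape measure $\alpha$. Hence, when $\alpha(A)\alpha(A^c)>0$, the variables $P(A)$, $P(\cdot\mid A)$ and $P(\cdot\mid A^c)$ are independent. The first is $\mathscr Be(\alpha(A),\alpha(A^c))$, and the others are Dirichlet processes with the restricted parameters. Every atom of $\alpha$ is almost surely an atom of $P$.

**DEFINITION 1.** Choose $\alpha$ from $H$ and run the urn for $\max(0,n-\lfloor\alpha(\Theta)\rfloor)$ steps. Let $H_n$ be the law of the result. We call $H$ and $H'$ *urn equivalent* if $\|H_n-H_n'\|\to0$.

By (1), $\mathscr DH_n=\mathscr DH$. So urn equivalent distributions give the same mixture.

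**DEFINITION 2.** The *fractional part* of $\alpha$ is $\alpha^\circ=\alpha-\sum_x\lfloor\alpha(\{x\})\rfloor\delta_x$.

A finite signed measure which is integer valued on $\mathscr A_0$ is integer valued on $\mathscr A$, by the monotone class theorem. It is then a finite integer combination of point masses. Consequently $\alpha^\circ$ and the residues $(\alpha(A)\bmod1)_{A\in\mathscr A_0}$ determine each other. They do so measurably, since an injective Borel map between standard Borel spaces has a Borel inverse.

**THEOREM 1.** *$H$ and $H'$ are urn equivalent if and only if they give the same joint law to $(\alpha^\circ,P)$.*

**PROOF.** The urn does not change $\alpha^\circ$. By (1), the law of $(\alpha^\circ,P)$ is therefore the same under $H$ and $H_n$, and necessity follows.

Conversely, if the joint laws agree, construct $(\alpha,\alpha',P)$ so that $(\alpha,P)$ and $(\alpha',P)$ have the prescribed laws and $\alpha^\circ=\alpha'^\circ$. Put $\gamma=\alpha\wedge\alpha'$. Almost surely, $\alpha-\gamma$ and $\alpha'-\gamma$ are finite sums of unit masses at atoms of $P$.

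Condition on this triple, and let $S_k=\sum_{i\le k}\delta_{\theta_i}$ for a sample from $P$. If $P(\{x\})=p>0$, the law of $\delta_x+S_k$ has density

$$\frac{S_{k+1}(\{x\})}{(k+1)p}$$

with respect to the law of $S_{k+1}$. This density tends to one in $L^1$. Apply this fact to each unit mass of $\alpha-\gamma$. The conditional laws of

$$\alpha+S_{n-\lfloor\alpha(\Theta)\rfloor}\qquad\text{and}\qquad\gamma+S_{n-\lfloor\gamma(\Theta)\rfloor}$$

then approach each other in total variation. The same holds for $\alpha'$. Property (i) and dominated convergence give $\|H_n-H_n'\|\to0$. □

It is essential that Definition 1 allows the urn to run on both sides.

**EXAMPLE 1.** Let $P\in\mathscr D(\alpha)$, $p=P(A)$ and $q=1-p$, where $\alpha(A)\alpha(A^c)>0$. Multiply $\mathscr D(\alpha)$ by $1=p^3+3pq+q^3$, an identity familiar from Faran's sphere map [8]. By (i), this writes $\mathscr D(\alpha)$ as a mixture. Its middle term gives weight $3E(pq)$ to parameters with one added point in $A$ and one in $A^c$. The urn visits these parameters with probability only $2E(pq)$, so no stopping rule produces this mixture. One further step from the middle term does produce the law of the urn after three steps.

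## 3. Mixtures of beta distributions

Let $f_{a,b}$ be the $\mathscr Be(a,b)$ density, with $a,b>0$. Write $t=a+b$ and $a=s+j$, where $0<s\le1$ and $j\ge0$ is an integer. Then

$$f_{a,b}(p)=p^{s-1}h_{a,b}(p),\qquad h_{a,b}(p)=\frac{p^j(1-p)^{b-1}}{B(a,b)}.$$

For a finite signed measure $\mu$ on $(0,\infty)^2$, put $f_\mu=\int f_{a,b}\,d\mu$ and $h_\mu=\int h_{a,b}\,d\mu$. Let $\nu$ be the image of $|\mu|$ under $(a,b)\mapsto s$. Disintegrate $\mu=\int\mu_s\,\nu(ds)$, so that $|\mu_s|$ is a probability carried by $\{a\equiv s\bmod1\}$.

Our aim is to show that $f_\mu=0$ forces $f_{\mu_s}=0$ for almost every $s$. As in [2], $x^{(k)}$ denotes $x(x+1)\cdots(x+k-1)$.

**LEMMA 1.** *For complex $z\notin[1,\infty)$,*

$$|h_{a,b}(z)|\le\frac{1+t}{|1-z|}\bigl(|z|+|1-z|\bigr)^t.$$

**PROOF.** We have

$$\frac1{B(a,b)}\le\frac1{B(j+1,b+1)}=(j+b+1)\sum_{i\le j}\frac{b^{(i)}}{i!}.$$

For $0\le p<1$, the sum multiplied by $p^j$ is at most $\sum_ib^{(i)}p^i/i!=(1-p)^{-b}$. Thus $p^j(1-p)^b/B(a,b)\le1+t$. Take $p=|z|/(|z|+|1-z|)$, and use $|z|+|1-z|\ge1$ and $j+b\le t$. □

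**LEMMA 2.** *Suppose $\int t^n\,d|\mu|<\infty$ for every $n$, and $f_\mu=0$. Then, for $\nu$-almost every $s$, all derivatives of $h_{\mu_s}$ vanish at zero.*

**PROOF.** Apply Lemma 1 and Cauchy's estimate on discs of radius $1/(4+4t)$. On $[0,\frac12]$, the $N$th derivative of $h_{a,b}$ is bounded by $C_N(1+t)^{N+1}$. Hence, on that interval,

$$\Bigl|h_{\mu_s}(p)-\sum_{i<N}c_i(s)p^i\Bigr|\le R_N(s)p^N,$$

where the Taylor coefficients $c_i$ and the bound $R_N$ are $\nu$-integrable.

Let $\rho$ be the signed measure on $(0,N]$ whose restriction to $(i,i+1]$ is the translate of $c_i\nu$ by $i$. Since $\int p^sh_{\mu_s}(p)\,\nu(ds)=pf_\mu(p)=0$, we obtain

$$\int p^x\rho(dx)=O(p^N),\qquad p\downarrow0.$$

A classical argument now applies. The entire function $z\mapsto\int e^{z(N-x)}\rho(dx)$ has exponential type. It is bounded on the left half-plane and on the positive real axis. The Phragmén–Lindelöf theorem bounds it in the two remaining quadrants, so it is constant. By uniqueness of Fourier transforms, $\rho$ is concentrated at $N$. Thus $c_i=0$ almost everywhere for $i\le N-2$, and $N$ is arbitrary. □

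We need both halves of the Denjoy–Carleman theorem ([11], Theorems 1.3.5 and 1.3.8). Let $0<L_1\le L_2\le\cdots$.

(DC1) Suppose $\sum1/L_n=\infty$. If a smooth function $F$ on an interval satisfies $|F^{(n)}|\le C^{n+1}L_n^n$ for $n\ge1$ and vanishes to infinite order at a point, then $F=0$.

(DC2) Suppose $\sum1/L_n<\infty$. Every interval contains the support of a smooth $F\ge0$, not identically zero, with $|F^{(n)}|\le C^{n+1}L_1\cdots L_n$.

**LEMMA 3.** *Suppose (2) holds and $\int t^n\,d|\mu|\le C^nET^n$ for $n\ge1$. If $h_\mu$ vanishes to infinite order at zero, then $h_\mu=0$ on $[0,1)$. If $f_\mu$ vanishes on a nonempty open subinterval of $(0,1)$, then $f_\mu=0$.*

**PROOF.** We may assume $\|\mu\|=1$. Put $F(\varphi)=h_\mu(\sin^2\varphi)$, and work on a compact subinterval of $(-\pi/2,\pi/2)$ containing zero. For $z=\varphi+iy$,

$$|\sin z|^2+|\cos z|^2=\cosh2y\le e^{2y^2}.$$

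By Lemma 1, $|h_{a,b}(\sin^2z)|\le C(1+t)e^{2ty^2}$ within some fixed distance $r_0\le1$ of the interval. Cauchy's estimate with radius $r_0\{n/(n+t)\}^{1/2}$ gives, for $n\ge1$,

$$\Bigl|\frac{d^n}{d\varphi^n}h_{a,b}(\sin^2\varphi)\Bigr|\le C^{n+1}n^{n/2}(n+t)^{n/2+1}.$$

Integrating and using Minkowski's inequality, we obtain

$$|F^{(n)}|\le C^{n+1}L_{n+2}^{\,n+2},\qquad L_n=\{n(n+\|T\|_n)\}^{1/2}.$$

The sequence $u_n=(n\|T\|_n)^{-1/2}$ decreases and has infinite sum. By Cauchy condensation, $\sum\min(1/n,u_n)=\infty$, and so $\sum1/L_n=\infty$. Apply (DC1) to the function obtained by integrating $F$ twice from zero. This proves the first assertion.

For the second, work on compact subintervals of $(0,\pi/2)$. The additional factor $(\sin z)^{2s-2}$ is analytic and bounded near such an interval, uniformly in $s$. The same argument applies, starting from a point near which the function vanishes. □

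**PROPOSITION 1.** *Suppose (2) holds, $\int t^n\,d|\mu|\le C^nET^n$ for $n\ge1$, and $f_\mu=0$. Then $\int g(a\bmod1)f_{a,b}\,d\mu=0$ for every bounded measurable $g$.*

**PROOF.** The function

$$s\mapsto\sum_{n\ge1}\frac{\int t^n\,d|\mu_s|}{(2C)^nET^n}$$

is $\nu$-integrable, and so finite almost everywhere. Thus almost every $\mu_s$ satisfies the moment hypothesis of Lemma 3, with a constant depending on $s$. Lemmas 2 and 3 give $f_{\mu_s}=p^{s-1}h_{\mu_s}=0$. Multiply by $g(s\bmod1)$ and integrate. □

## 4. The converse of the urn identity

We now return to the general space $\Theta$.

**DEFINITION 3.** Let $T>0$ have finite moments of all orders. The class $\mathscr H(T)$ consists of the probabilities $H$ on $\mathscr M$ such that, for some $C$ depending on $H$,

$$\int\alpha(\Theta)^n\,H(d\alpha)\le C^nET^n,\qquad n\ge1.$$

**THEOREM 2.** *Suppose (2) holds and $H,H'\in\mathscr H(T)$.*

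(a) *$\mathscr DH=\mathscr DH'$ if and only if $H$ and $H'$ are urn equivalent.*

(b) *Suppose $\alpha(A)\alpha(A^c)>0$ almost surely under both $H$ and $H'$. If $\mathscr DH$ and $\mathscr DH'$ have the same restriction to $\{P:P(A)\in I\}$ for a nonempty open interval $I\subset(0,1)$, then they are equal.*

**PROOF.** (a) Only necessity remains to be shown. For $A\in\mathscr A_0$, let $\xi_A(\alpha)\in[0,1)$ be the residue of $\alpha(A)$ modulo one if $\alpha(A^c)>0$, and put $\xi_A(\alpha)=1$ otherwise. Let $\mathscr N$ be the set of signed measures $\mu$ with $\mathscr D\mu=0$ and $|\mu|\le C(H+H')$ for some $C$. We claim that $\mathscr N$ is closed under multiplication by $g(\xi_A)$, for bounded measurable $g$.

Divide $\mathscr M$ into the set where $\alpha(A)=0$, the set where $\alpha(A^c)=0$, and the remainder. On these sets we have, respectively, $P(A)=0$, $P(A)=1$ and $0<P(A)<1$ almost surely. So each of the three restrictions of $\mu\in\mathscr N$ belongs to $\mathscr N$. Since $\xi_A$ is constant on the first two sets, we may suppose that $\mu$ is carried by the third.

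Put $X=P(A)$ and $Y=(P(\cdot\mid A),P(\cdot\mid A^c))$. For bounded measurable $\psi$, let $\mu^\psi$ be the image of $E_\alpha\psi(Y)\,\mu(d\alpha)$ under $\alpha\mapsto(\alpha(A),\alpha(A^c))$. By (ii), for bounded measurable $\chi$,

$$\int\chi(X)\psi(Y)\,d(\mathscr D\mu)=\int_0^1\chi(p)f_{\mu^\psi}(p)\,dp.\tag{3}$$

The density $f_{\mu^\psi}$ is continuous by Lemma 1, so it vanishes identically. By Proposition 1, the right side of (3) is still zero when $\mu$ is replaced by $g(\xi_A)\mu$. Since $(X,Y)$ determines $P$, the claim follows.

Apply the claim repeatedly, starting with $H-H'$. It shows that $((\xi_A)_{A\in\mathscr A_0},P)$ has the same law under $H$ and $H'$. Because $\alpha$ is not concentrated at a point, some $B\in\mathscr A_0$ has $\xi_B<1$ and $\xi_{B^c}<1$. For any such $B$ we have $\alpha(\Theta)\equiv\xi_B+\xi_{B^c}\pmod1$. Thus the $\xi_A$ determine all the residues $\alpha(A)\bmod1$, and hence $\alpha^\circ$. Theorem 1 completes the proof.

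(b) Use (3) with $\mu=H-H'$. For every $\psi$, the density $f_{\mu^\psi}$ vanishes on $I$. By Lemma 3 it vanishes everywhere, so $\mathscr D\mu=0$. □

Thus, within $\mathscr H(T)$, the prior for $P$ determines the joint law of $P$ and the fractional part of $\alpha$. Given any data generated through $P$, the posterior mean of a bounded function of $\alpha^\circ$ does not depend on the representation chosen in this class.

**COROLLARY 2.1.** *Suppose $\mathscr DH=\mathscr DH'$.*

(a) *If $c\le\alpha(\Theta)<c+1$ almost surely under both, for one constant $c$, then $H=H'$.*

(b) *If $\alpha(\Theta)<n+1$ almost surely under both, then $H_n=H_n'$.*

(c) *If $H,H'\in\mathscr H(T)$, condition (2) holds, and all atoms of $\alpha$ have mass less than one almost surely under both, then $H=H'$.*

**PROOF.** In (a), Theorems 1 and 2 apply with $T=1$, and $\alpha(\Theta)$ is a function of $\alpha^\circ$. So the law of $(\alpha(\Theta),P)$ is determined, and with it the law of the measure $ZP$ in (ii). For bounded $u\ge0$,

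$$E\exp\Bigl(-Z\int(e^u-1)\,dP\Bigr)=\int\exp\Bigl(-\int u\,d\alpha\Bigr)H(d\alpha).$$

The right side is the Laplace functional of $H$, which determines $H$. For (b), apply (a) to $H_n$ and $H_n'$. In (c) we have $\alpha=\alpha^\circ$, so Theorems 1 and 2 suffice. □

Identity (1) shows that the interval in (a) cannot be replaced by $[c,c+1]$.

## 5. The moment condition cannot be weakened

We shall expand one compactly supported function in beta densities in two ways, using different residues for the parameters. The first lemma uses the eigenvalues of the Bernstein–Durrmeyer operator, found by Derriennic [5]. This operator is also the transition operator of the beta-binomial Gibbs sampler [6].

**LEMMA 4.** *Let $Q$ be a polynomial of degree at most $k\ge1$ with $|Q|\le1$ on $[0,1]$, and let $N\ge2k$. Then*

$$Q=\sum_{i=0}^Nw_if_{i+1,N-i+1},\qquad\sum_i|w_i|\le e^{4k^2/N}.$$

**PROOF.** The operator

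$$UR=\sum_{i=0}^Nf_{i+1,N-i+1}\int_0^1\binom Nix^i(1-x)^{N-i}R(x)\,dx$$

is self-adjoint on $L^2[0,1]$. For $l\le N$ it sends $p^l$ to $e_lp^l$ plus terms of lower degree, where $e_l=\prod_{i<l}(N-i)/(N+2+i)$. Its least eigenvalue on polynomials of degree at most $k$ is therefore $e_k$. Hence $Q=UR$ with

$$\|R\|_1\le\|R\|_2\le e_k^{-1}=\prod_{i<k}\Bigl(1+\frac{2i+2}{N-i}\Bigr)\le e^{4k^2/N}.$$

The coefficients in the definition of $UR$ have absolute sum at most $\|R\|_1$. □

Suppose now that (2) fails. Put

$$m_n=ET^n,\qquad q_n=m_n/m_{n-1},\qquad\lambda_n=(nq_n)^{1/2}.$$

By log-convexity of moments, $q_n$ is nondecreasing and $q_n\ge\|T\|_n$. Thus $\sum1/\lambda_n<\infty$. Since $\lambda_n$ increases, it follows that $n\le C_0\lambda_n$ for some $C_0$.

Let $(L_j)$ list $\lambda_1$ four times and each later $\lambda_n$ twice. Then

$$L_1\cdots L_{2n+2}=\lambda_1^2\,n!\,m_n.$$

Let $\mathscr G$ be the linear space of smooth functions $g$, compactly supported in $(0,1)$, for which $F(\varphi)=g(\sin^2\varphi)$ satisfies $|F^{(j)}|\le C^{j+1}L_1\cdots L_j$ for some $C$ and all $j$.

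By (DC2), $\mathscr G$ contains a nonzero, nonnegative function supported in any prescribed subinterval. It is also closed under multiplication by real analytic functions on $(0,1)$. This follows from Leibniz's rule, since $j!\le C^jL_1\cdots L_j$ and $(L_j)$ is nondecreasing.

**LEMMA 5.** *Every $g\in\mathscr G$ has an expansion $g=\sum_{i,j\ge1}w_{ij}f_{i,j}$ in $L^1$, indexed by integers, such that*

$$\sum_{i,j}(i+j)^r|w_{ij}|\le C^{r+1}m_r,\qquad r=0,1,2,\dots.\tag{4}$$

**PROOF.** Expand $F(\varphi)=\sum_{k\ge0}c_k\cos2k\varphi$ on $[0,\pi/2]$. Integration by parts gives a constant $C_1$ such that

$$|c_k|\le C_1^{n+1}n!\,m_n\,k^{-2n-2},\qquad k\ge1,\ n\ge0.\tag{5}$$

Each $\cos2k\varphi$ is a polynomial of degree $k$ in $p=\sin^2\varphi$, bounded by one.

Fix $K\ge\max(1,4C_0^2,e^4C_1)$. The finitely many terms with $k^2<Kq_1$ form a polynomial. By Lemma 4 it has a finite expansion, which satisfies (4) because $m_r\ge m_1^r$.

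For every other $k$, let $n\ge1$ be the largest integer with $Knq_n\le k^2$, and put $x=k^2/n$. Then

$$Kq_n\le x\le2Kq_{n+1},\qquad n\le C_0\lambda_n\le k/2.$$

In particular $x\ge2k$. Expand the $k$th term by Lemma 4 with $N=\lceil x\rceil$. Its beta parameters have sum $N+2\le3x$, and its coefficients have absolute sum at most $e^{4n}|c_k|$. By (5) and $n!\le n^n$, its contribution to (4) is at most

$$(3x)^re^{4n}|c_k|\le C_1k^{-2}\,3^rK^nm_nx^{r-n}.$$

If $r\le n$, then $m_n\le m_rq_n^{n-r}$, and so $m_nx^{r-n}\le K^{r-n}m_r$. If $r>n$, then $m_nq_{n+1}^{r-n}\le m_r$, and so $m_nx^{r-n}\le(2K)^{r-n}m_r$. In both cases the contribution is at most $C_1k^{-2}(6K)^rm_r$. Summing over $k$ proves (4). The case $r=0$ justifies rearranging the series in $L^1$. □

**THEOREM 3.** *Suppose (2) fails. Let $x\in\Theta$, and let $\beta$ be any nonzero finite measure with $\beta(\{x\})=0$. Each of the following holds for some pair $H,H'\in\mathscr H(T)$ whose parameters consist of $\beta$ plus finitely many atoms, one of them at $x$.*

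(a) *$\mathscr DH=\mathscr DH'$, but $\alpha(\Theta)\bmod1$ has different laws under $H$ and $H'$. In particular, $H$ and $H'$ are not urn equivalent.*

(b) *$\mathscr DH\ne\mathscr DH'$, but the two mixtures have the same restriction to $\{0<P(\{x\})<\frac12\}$.*

**PROOF.** Put $M=\beta(\Theta)$, and take $g\in\mathscr G$ and $0\le s<1$. Apply Lemma 5 to $g(p)p^{-s}(1-p)^{-M}$, and multiply the expansion by $p^s(1-p)^M$. The product $p^s(1-p)^Mf_{i,j}$ is a multiple of $f_{i+s,j+M}$ by a constant at most one. We obtain

$$g=\sum_{i,j\ge1}w_{ij}^{(s)}f_{i+s,j+M},$$

with coefficients satisfying (4).

Let $\beta_j$ be the state of the urn after $j$ steps from $\beta$, and define

$$\mu^{(s)}=\sum_{i,j}w_{ij}^{(s)}\operatorname{Law}\bigl((i+s)\delta_x+\beta_j\bigr).$$

By (ii) and (1), the $(i,j)$ term produces the random probability $X\delta_x+(1-X)Q$. Here $X$ has density $f_{i+s,j+M}$, and $Q\in\mathscr D(\beta)$ is independent of $X$. Therefore

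$$\mathscr D\mu^{(s)}=\int_0^1g(p)\operatorname{Law}\bigl(p\delta_x+(1-p)Q\bigr)\,dp,\tag{6}$$

which does not depend on $s$. The measure $\mu^{(s)}$ has total mass $\int g$ and is carried by $\{\alpha(\Theta)\equiv M+s\bmod1\}$. By (4), it satisfies $\int\alpha(\Theta)^r\,d|\mu^{(s)}|\le C^{r+1}m_r$.

For (a), choose $g\ge0$ nonzero, and put $\mu=\mu^{(0)}-\mu^{(1/2)}$. Then $\mathscr D\mu=0$ and $\mu(\mathscr M)=0$, whereas

$$\mu\{\alpha(\Theta)\equiv M\bmod1\}=\int g>0.$$

Take $H$ and $H'$ to be the positive and negative parts of $\mu$, divided by their common mass.

For (b), choose $g\ne0$ supported in $(\frac12,1)$ with $\int g=0$. A combination of two members of $\mathscr G$ with disjoint supports will do. Normalize the positive and negative parts of $\mu^{(0)}$, and apply (6). □

Thus each conclusion of Theorem 2 holds throughout $\mathscr H(T)$ if and only if (2) holds.

**EXAMPLE 2.** Suppose $\Pr(T>t)=\exp\{-t/(\log t)^\gamma\}$ for large $t$, where $\gamma\ge0$. Then $\|T\|_n$ has order $n(\log n)^\gamma$, so (2) holds exactly when $\gamma\le2$. Theorem 2 therefore applies whenever both total masses have tails eventually below $\exp(-ct/\log^2t)$ for some $c>0$.

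Given $\gamma>2$, apply Theorem 3 with an exponent strictly between $2$ and $\gamma$. By Markov's inequality, the resulting counterexamples have tails eventually below $\exp\{-t/(\log t)^\gamma\}$.

## 6. A conjugacy problem

Antoniak's stated use for (1) was to recognize mixtures which are simple Dirichlet processes. For this narrower problem, positivity allows a much weaker hypothesis than (2).

**THEOREM 4.** *Let $\beta\in\mathscr M$ and $\mathscr DH=\mathscr D(\beta)$. If $\alpha(\Theta)$ has finite moments of all orders under $H$, then $H$ is urn equivalent to the point mass at $\beta$. Moreover, $\alpha-\beta$ is almost surely a finite sum of unit point masses.*

**PROOF.** Let $A\in\mathscr A_0$ satisfy $\beta(A)\beta(A^c)>0$. Then $0<P(A)<1$ almost surely, so $\alpha(A)\alpha(A^c)>0$ almost surely. Apply Lemma 2 to

$$\mu=\operatorname{Law}\bigl(\alpha(A),\alpha(A^c)\bigr)-\delta_{(\beta(A),\beta(A^c))}.$$

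For almost every $s\not\equiv\beta(A)$, the measure $\mu_s$ is a probability. Hence $h_{\mu_s}(p)\ge cp^j$ on $[0,\frac12]$, for some $j$ and $c>0$ depending on $s$. Such a function cannot vanish to infinite order at zero. It follows that $\alpha(A)\equiv\beta(A)\pmod1$ almost surely.

If $\beta(A)=0$, then $\alpha(A)=0$ almost surely. If $\beta(A^c)=0$, split $A$ into two members of $\mathscr A_0$ of positive $\beta$-measure and add their congruences. Thus $\alpha^\circ=\beta^\circ$ almost surely, and Theorem 1 gives urn equivalence.

The difference $\alpha-\beta$ is now a finite integer combination of point masses. A negative coefficient could occur only at one of the countably many atoms $x$ of $\beta$. For $0<r<\beta(\{x\})$ we have $E[P(\{x\})^{-r}]<\infty$, which forces $\alpha(\{x\})>r$ almost surely. So no coefficient is negative. □

**COROLLARY 4.1.** *Let $P\in\mathscr D(\beta)$ with $\beta\in\mathscr M$. Let $X$ be any observation for which the posterior is a simple Dirichlet process $\mathscr D(\alpha_X)$. If $\alpha_X(\Theta)$ has finite moments of all orders, then almost surely*

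$$\alpha_X=\beta+\delta_{x_1}+\cdots+\delta_{x_N},$$

*where $N\ge0$ and the points $x_i$ depend on $X$.*

**PROOF.** The average of the posteriors is the prior. Since $P$ is almost surely not a point mass, $\alpha_X\in\mathscr M$ almost surely. Apply Theorem 4 to the law of $\alpha_X$. □

Under this moment condition, then, every conjugate update has Ferguson's form. Without it, an observation can carry fractional weight.

To see this, write $\alpha=a\delta_x+\eta$, where $a>0$, $\eta(\{x\})=0$ and $b=\eta(\Theta)>0$. For $s>0$, multiply $f_{a,b}$ by the negative binomial series

$$1=\sum_{k\ge0}\frac{s^{(k)}}{k!}p^s(1-p)^k.$$

Let $\eta_k$ be the urn after $k$ steps from $\eta$. The argument used for (6) gives

$$\mathscr D(\alpha)=\sum_{k\ge0}\frac{s^{(k)}}{k!}\frac{B(a+s,b+k)}{B(a,b)}\,E\,\mathscr D\bigl((a+s)\delta_x+\eta_k\bigr).\tag{7}$$

**EXAMPLE 3.** No finite number of moments suffices in Theorem 4. Fix an integer $r\ge1$, and run the urn for $r+1$ steps from $\beta$. With positive probability all the draws fall at one point $x$. In that case apply (7) at $x$ with $s=\frac12$, and otherwise stop. The resulting mixture is $\mathscr D(\beta)$, and its added mass is a noninteger with positive probability.

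In (7), the index $k$ is negative binomial given $p$, with $E(k^r\mid p)\le C_rp^{-r}$. Since $a\ge r+1$,

$$E(p^{-r})=\prod_{i=1}^r\frac{a+b-i}{a-i}\le\bigl(\beta(\Theta)+r+1\bigr)^r.$$

The total mass therefore has a finite $r$th moment. Taking the final parameter as the observation $X$ gives the corresponding counterexample to Corollary 4.1.

## 7. Mixtures without moment conditions

Identities (1) and (7) together suffice when the parameters have finitely many atoms. This case includes all mixtures on a finite space. It also includes the posteriors in Antoniak's Theorem 3 when the prior parameters are nonatomic.

Given such a parameter, list its noninteger atoms in a fixed Borel order. Apply (7) to each in turn, choosing $s$ to round its mass up to the next integer. Each application changes the other atoms only by integers. Let $H^\sharp$ be the law of the result when the initial parameter has law $H$. Then $\mathscr DH^\sharp=\mathscr DH$.

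**THEOREM 5.** *Suppose $\alpha$ has finitely many atoms almost surely under both $H$ and $H'$. Then $\mathscr DH=\mathscr DH'$ if and only if $H^\sharp$ and $H'^\sharp$ are urn equivalent.*

**PROOF.** Sufficiency is immediate. After rounding, $\alpha^\circ$ is the nonatomic part of $\alpha$. Apart from finitely many fixed atoms, the jumps of the gamma process in (ii) form a Poisson process with intensity $\alpha^\circ(dx)\,z^{-1}e^{-z}dz$. The strong law for Poisson processes gives

$$\alpha^\circ(A)=\lim_{n\to\infty}\frac1n\#\{x\in A:P(\{x\})>e^{-n}\}\quad\text{a.s.}$$

Thus $\alpha^\circ$ is the same function of $P$ under both rounded distributions. Equality of the laws of $P$ gives equality of the laws of $(\alpha^\circ,P)$, and Theorem 1 applies. □

The restriction on the atoms cannot be removed. With infinitely many atoms, one representation may give positive weight to Dirichlet processes which are singular to every component of the other.

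**EXAMPLE 4.** Let $\Theta=\{1,2,\dots\}$ and $\alpha(\{j\})=2^{-j}\exp(-I_j/\sqrt j)$, with the $I_j$ independent. Under $J$, let $I_j$ take the values $0,2$ with probabilities $\frac14,\frac34$. Under $J'$, let it take the values $1,3$ with probabilities $\frac34,\frac14$. We use Kakutani's theorem [12]: products of equivalent probabilities are equivalent if the product of their Hellinger affinities is positive, and singular otherwise.

Consider the gamma density in $z$ with shape $a\le1$. The first three derivatives of its logarithm with respect to $\log a$ are each $a\log z+O(1)$, and $a\log z$ has uniformly bounded third absolute moment. So the third derivative of the density is uniformly bounded in $L^1$. The laws of the $j$th gamma variable under $J$ and $J'$ differ by a third difference with step $j^{-1/2}$, which has norm $O(j^{-3/2})$. Kakutani's theorem gives $\mathscr DJ'\ll\mathscr DJ$.

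We next show that every finite signed measure $u\cdot\mathscr DJ$ equals $\mathscr D\mu$ for some $\mu$ carried by states of the urn started from $J$. Realize this urn $(\alpha_n)$ as in (i), with filtration $(\mathscr F_n)$, and put $\mu_n(B)=E[u(P)1_B(\alpha_n)]$. Then $\|\mu_n\|\le E|u(P)|$ and $\mathscr D\mu_n\ll\mathscr DJ$. By martingale convergence,

$$\|\mathscr D\mu_n-u\cdot\mathscr DJ\|\le E\bigl|E(u(P)\mid\mathscr F_n)-u(P)\bigr|\longrightarrow0.$$

Choose $n$ so that the remainder has at most half the original norm, repeat with the remainder, and sum. This gives the required $\mu$.

In particular $\mathscr DJ'=\mathscr D\mu$ for such a $\mu$. Normalize $\mu^+$ and $J'+\mu^-$ to obtain $H$ and $H'$. Then $\mathscr DH=\mathscr DH'$, and $H'$ dominates a positive multiple of $J'$.

Finally, let $\alpha$ be any of these urn states, and let $\alpha'$ be any parameter allowed by $J'$. For all large $j$, their masses $a,a'$ at $j$ satisfy $|\log(a/a')|\ge j^{-1/2}$. By log-convexity of $\Gamma(1+a)$, the affinity of the corresponding gamma laws is

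$$\frac{\Gamma((a+a')/2)}{\sqrt{\Gamma(a)\Gamma(a')}}\le\frac{2\sqrt{aa'}}{a+a'}\le\frac1{\cosh(1/(2\sqrt j))}.$$

The product is zero, so the two gamma processes are singular. Their totals have equivalent laws and are independent of the normalized processes. Hence $\mathscr D(\alpha)\perp\mathscr D(\alpha')$. Moreover, (1) and (7) alter a parameter at only finitely many points, so no finite sequence of them brings $\alpha$ and $\alpha'$ together.

We do not give a complete set of identities for the case in which there are infinitely many atoms and (2) fails.

## REFERENCES

[1] AHMAD, K. E. and AL-HUSSAINI, E. K. (1982). Remarks on the non-identifiability of mixtures of distributions. *Ann. Inst. Statist. Math.* **34** 543–544.

[2] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[3] BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

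[4] DALAL, S. R. and HALL, G. J. (1980). On approximating parametric Bayes models by nonparametric Bayes models. *Ann. Statist.* **8** 664–672.

[5] DERRIENNIC, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

[6] DIACONIS, P., KHARE, K. and SALOFF-COSTE, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23** 151–178.

[7] ESCOBAR, M. D. and WEST, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* **90** 577–588.

[8] FARAN, J. J. (1982). Maps from the two-ball to the three-ball. *Invent. Math.* **68** 441–475.

[9] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[10] HOLTZ, O., NAZAROV, F. and PERES, Y. (2011). New coins from old, smoothly. *Constr. Approx.* **33** 331–363.

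[11] HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators* I, 2nd ed. Springer, Berlin.

[12] KAKUTANI, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

[13] KORWAR, R. M. and HOLLANDER, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1** 705–711.

[14] NACU, Ş. and PERES, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[15] NGUYEN, H. D. and GUPTA, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

[16] TEH, Y. W., JORDAN, M. I., BEAL, M. J. and BLEI, D. M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* **101** 1566–1581.

[17] TEICHER, H. (1961). Identifiability of mixtures. *Ann. Math. Statist.* **32** 244–248.
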